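# Single-Server Private Information Retrieval with Side Information When the Popularity Ranking Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-server Private Information Retrieval with Side Information (PIR-SI), a user holds $M$ of $K$ messages and wants one more without revealing which. We study a user who knows how popularity is distributed, but not which message has which popularity.

Under perfect privacy, we characterize the capacity for every popularity profile, for uniform, FIFO and LRU side information. It equals $1/(K-\kappa)$, where $\kappa$ is the supremum dimension of a length-$K$ code whose symbols have $t$-wise uniform recovery sets of size $M$, and $t$ is an integer read off from the profile. If at least $M$ popularities differ from the most common value, the capacity is exactly $1/(K-M)$.

For FIFO and LRU side information, a large loss remains when leakage is allowed. Let the popularities be i.i.d., nonconstant, bounded and bounded away from zero, let $P$ be the perplexity of the profile, and let $K\to\infty$ with $M\le K^{1/3}$. If $M=o(\log K)$, any protocol that leaks at most $\varepsilon$ nats downloads at least $e^{-\varepsilon}(K-P)-o(K)$ messages. If the leakage is $o(1/K)$, the bound $K-P-o(K)$ holds for the whole range of $M$. A user who knows the ranking needs only $O(K/M)$ messages, with no leakage. We also show that, for every fixed $\varepsilon>0$ and sufficiently large $M$, the uninformed user can save a fraction of the dataset that does not depend on $\varepsilon$.

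## I. Introduction

Private Information Retrieval (PIR) lets a user fetch one of $K$ messages while hiding its index. With one server, this requires downloading all $K$ messages [1]. Replicating the dataset reduces the cost [2], and so does side information. If the user holds $M$ uniformly random messages and all messages are equally popular, the Partition-and-Code scheme of Kadhe et al. [3] downloads $\lceil K/(M+1)\rceil$ messages, which is optimal. Their MDS Code scheme hides the side information as well, and downloads $K-M$. These two levels of privacy correspond to locally recoverable codes and to MDS codes [4]. Leakage has been studied for multi-server PIR-SI in [5].

Unequal popularities were considered without side information in [6], and with side information by Gomez-Leos and Heidarzadeh [7]. The latter work shows that Partition-and-Code can fail to be private under a non-uniform profile. Its Randomized Code Selection (RCS) scheme restores privacy and beats the MDS Code scheme when $(M+1)\mid K$ and $M+1<\sqrt K$.

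To run RCS, the user must know the popularity of every message. A user may well know that requests follow, say, a Zipf law. But the current ranking of the messages is much more readily available to the server. In classical PIR this asymmetry is harmless, because one protocol is private under all priors. In this work, we ask what it costs in PIR-SI.

We first consider perfect privacy. We show that a protocol which is private under every ranking must place the possible side information sets of each demand in a weighted combinatorial design. This yields an exact expression for the capacity in terms of locally correctable codes, with the two correspondences of [4] as its extreme cases. For every profile with distinct entries, however close to uniform, the capacity is $1/(K-M)$. For these profiles, any gain over the MDS Code scheme requires knowledge of the ranking.

We then allow leakage, for side information left in a FIFO or LRU cache by earlier requests. As in the simulations of [7], the popularities are drawn independently from a known law, which we take to be bounded and bounded away from zero. We prove that a cache of $o(\log K)$ messages improves on having no cache by at most a constant factor, which depends only on that law. An informed user gains a factor of order $M$. All our converses apply to nonlinear protocols and to every message length.

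## II. Problem Setup

Let $\mathcal K=\{1,\dots,K\}$, $1\le M\le K-2$ and $N=\binom{K-1}{M}$. Information is measured in nats, and $\mathrm{KL}$ denotes relative entropy. The server stores independent messages $X_1,\dots,X_K$, each uniform on $\mathbb F_q^n$, with entropy $B=n\ln q$. The user knows $X_{\mathbf S}$ for a random $M$-set $\mathbf S$, and wants $X_{\mathbf W}$ for a random $\mathbf W\notin\mathbf S$.

A *popularity profile* is a vector $\Lambda=(\lambda_1,\dots,\lambda_K)$ of positive numbers. Write $\hat\lambda_i=\lambda_i/\sum_j\lambda_j$. We take $\mathbb P(\mathbf S=S)$ proportional to $\Psi(\hat\lambda_S)$, where $\Psi(x_1,\dots,x_M)$ is one of

$$
1\ \ (\text{uniform}),\qquad \prod_k x_k\ \ (\text{FIFO}),\qquad \sum_{\text{orderings of }x}\ \prod_{k}\frac{x_k}{1-x_1-\dots-x_{k-1}}\ \ (\text{LRU}).
$$

The first is the model of [7]. The other two are the stationary laws of first-in-first-out and least-recently-used caches under independent requests [8]. As in [7], given $\mathbf S=S$, the demand is $w\notin S$ with probability proportional to $\lambda_w$. Hence

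$$
\mu_w(S)\triangleq\mathbb P(\mathbf S=S\mid \mathbf W=w)=\frac{\Phi(\hat\lambda_S)}{Z_w},\qquad \Phi(x)=\frac{\Psi(x)}{1-\sum_k x_k},\tag{1}
$$

for $S\not\ni w$, where $Z_w$ is a normalizing constant. In each model, $\Phi$ is a symmetric power series with nonnegative coefficients that contains the monomial $x_1\cdots x_M$. Therefore

$$
\partial_1\cdots\partial_r\Phi>0\quad\text{on }\{x>0,\ \textstyle\sum_k x_k<1\},\qquad 1\le r\le M.\tag{2}
$$

A *protocol* draws a query $\mathbf Q$ from a finite set with probabilities $\mathbb P(Q\mid w,S)$. The server returns a function $A_Q$ of the messages. We consider two conditions.

1. *Decodability:* whenever $\mathbb P(Q\mid w,S)>0$, the message $X_w$ is a function of $A_Q$ and $X_S$. This is always required.
2. *Privacy under $\Lambda$:* $\mathbf Q$ is independent of $\mathbf W$ when the profile is $\Lambda$.

The download of a query is $D_Q=H(A_Q)/B\in[0,K]$, and that of the protocol is $D=\mathbb E D_{\mathbf Q}$. The *blind capacity* $C(\Lambda)$ is the supremum of $1/D$ over all $n$ and all protocols that are private under every permutation of $\Lambda$. Here $D$ is evaluated under the worst permutation.

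A *code* is a nonempty set $\mathcal C\subseteq\Sigma^K$ over any finite alphabet with $|\Sigma|\ge 2$. Its dimension is $\dim\mathcal C=\log_{|\Sigma|}|\mathcal C|$. A set $S\not\ni w$ *recovers* $w$ if $c_S$ determines $c_w$ for $c\in\mathcal C$.

A random $M$-subset of $\mathcal K\setminus\{w\}$ is *$t$-uniform* if it contains each set of size at most $t$ with the same probability as a uniformly random $M$-subset does. A code is *$(M,t)$-correctable* if every $w$ has a $t$-uniform distribution $\rho_w$ on $M$-sets that recover it. Let $\kappa_t(K,M)$ be the supremum of the dimensions of such codes. For $t=0$ these are locally recoverable codes. For $t\ge1$ they are versions of smooth and $t$-private locally correctable codes [9], [10].

## III. A Motivating Example

Take $K=7$, $M=2$, even $q$ and uniform side information. One message, called hot, has popularity $3$, and the others have popularity $1$. The user does not know which message is hot.

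If $w$ is hot, then $\mu_w(S)=1/15$ for every pair $S$. Otherwise $\mu_w(S)=7/85$ if $S$ contains the hot message, and $\mu_w(S)=5/85$ if it does not.

Partition-and-Code downloads $3$ messages but is not private. If message $1$ is hot, the likelihoods of the query $\{1,2,3\},\{4,5,6\},\{7\}$ under demands $2$ and $4$ are in the ratio $7:5$. The MDS Code scheme is private and downloads $5$ messages.

*Proposed Scheme:* There are $30$ Fano planes on $\mathcal K$, and $6$ of them have $S\cup\{w\}$ as a line. The user sends one of these six at random. The seven sums of messages along its lines span a space of dimension $4$, and the server returns a basis. The user computes the sum along $S\cup\{w\}$ and decodes.

The three lines through any $w$ cover each other point exactly once. So the likelihood of a given plane is $\frac16\cdot\frac{7+5+5}{85}=\frac1{30}$ if $w$ is not hot, and $\frac16\cdot\frac3{15}=\frac1{30}$ if it is. The scheme is therefore private wherever the hot message lies.

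Theorems 1 and 2 show that $4$ is the optimal download. They also show that if a second message becomes hot, the optimal download is $5$.

## IV. Main Results

Let $\mathrm{ex}(\Lambda)$ be $K$ minus the largest number of equal entries of $\Lambda$. It counts the messages whose popularity differs from a most common value.

**Theorem 1.** *For uniform, FIFO or LRU side information, and for every profile $\Lambda$,*

$$
C(\Lambda)=\frac1{K-\kappa_t(K,M)},\qquad t=\min\{\mathrm{ex}(\Lambda),\,M,\,K-1-M\}.
$$

*In particular, $C(\Lambda)=1/(K-M)$ whenever $\mathrm{ex}(\Lambda)\ge\min\{M,K-1-M\}$.*

The case $t=0$ is the setting of [3], where $K-\kappa_0=\lceil K/(M+1)\rceil$. The next theorem concerns the intermediate values of $t$.

**Theorem 2.**

*(a) If $t\ge1$, then $\kappa_t(K,M)\le 2K\big(M^2/(K-1)\big)^{1/(M+1)}$. Hence $1/C(\Lambda)=K-o(K)$ for all non-uniform profiles when $M=o(\log K)$.*

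*(b) If $M\ge2$, then $\kappa_{M-1}(K,M)\le M-2+\log_2(K-M+3)$. Equality holds when $M\in\{2,3\}$ and $K-M+3$ is a power of two.*

*(c) If $K=8^s$ and $M=2^s-1$ with $s\ge2$, then $K-\kappa_1(K,M)\le (63/64)^{\lfloor s/2\rfloor}K$.*

The last two theorems allow leakage and use the following *random-profile setting*.

- The side information is FIFO or LRU, and $K\to\infty$ with $M\le K^{1/3}$.
- The entries of $\boldsymbol\Lambda$ are i.i.d. copies of a fixed nonconstant variable $\lambda\in[a,b]$, where $a>0$ and $\mathbb E\lambda=1$. Implicit constants may depend on its law.
- The server knows $\boldsymbol\Lambda$, and the *leakage* is $I(\mathbf W;\mathbf Q\mid\boldsymbol\Lambda)$. The download is averaged over $\boldsymbol\Lambda$.
- A *blind* protocol may depend on the law of $\lambda$ but not on $\boldsymbol\Lambda$.

Put $d=\mathbb E[\lambda\ln\lambda]>0$. By the law of large numbers, the perplexity $\exp(-\sum_i\hat\lambda_i\ln\hat\lambda_i)$ is $(e^{-d}+o(1))K$ with probability tending to one.

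**Theorem 3.** *In the random-profile setting, blind protocols obey the following bounds.*

*(a) If $M=o(\log K)$ and the leakage is at most a constant $\varepsilon$, then*
$$D\ge e^{-\varepsilon}(1-e^{-d})K-o(K).$$

*(b) If the leakage is $o(1/K)$, then $D\ge(1-e^{-d})K-o(K)$.*

*(c) If $M$ is fixed and the leakage is at most a constant $\varepsilon\in(0,1)$, then $D\ge\big(1-c_\lambda\,\varepsilon^{1/(M+1)}\big)K-o(K)$, where $c_\lambda=1+4/(\mathbb E|\lambda-1|)^2$.*

**Theorem 4.** *In the random-profile setting, the following hold.*

*(a) A user who knows $\boldsymbol\Lambda$ can achieve zero leakage with $D=O(K/M)$.*

*(b) There is an absolute constant $c>0$ with the following property. For every $\varepsilon>0$ there is $M_0$ such that, for $M\ge M_0$ and all large $K$, some blind protocol has leakage at most $\varepsilon$ and $D\le(1-c/\mathbb E\lambda^2)K$.*

The converse of Theorem 1 compares two demands under a signed average of rankings. The main step in Theorem 3 is Lemma 6. It shows that a recovery set whose popularity bias is hard to detect can also be found inside a random set of density $e^{-d}$.

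**Remark 1.** With no side information, the user can download a random set of $\lceil e^{-\varepsilon}K\rceil$ messages containing the demand. This leaks at most $\varepsilon$. So Theorem 3(a) determines the optimal blind download within the factor $1-e^{-d}$, for every fixed $\varepsilon$.

**Remark 2.** Let $K\to\infty$ first, and consider the best fraction $1-D/K$ saved by a blind protocol. For fixed $M$, it tends to zero with $\varepsilon$. If $M\to\infty$ before $\varepsilon\to0$, its limit points lie between $c/\mathbb E\lambda^2$ and $e^{-d}$.

**Remark 3.** We do not determine $\kappa_t$ for all intermediate $t$, and Theorem 3 does not cover constant leakage with $M=\Omega(\log K)$. The restriction to FIFO and LRU in Theorem 3 is needed for parts (a) and (c). With uniform side information and bounded popularities, $N\mu_w(S)=1+O(M/K)$, so Partition-and-Code has vanishing leakage.

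## V. Proof of Theorem 1

All lemmas are proved in the Appendix.

First suppose that $t=M$ or $t=K-1-M$. Then a $t$-uniform set is uniform. This is immediate for $t=M$, and it follows for $t=K-1-M$ by applying inclusion–exclusion to the complement. So any $M$ coordinates of an $(M,t)$-correctable code determine all the others, and $\kappa_t\le M$. An MDS code gives equality. The second statement of the theorem thus follows from the first.

### A. Converse Proof

As in [4], every query yields a code.

**Lemma 1.** *For each query $Q$ there is a code $\mathcal C_Q$ with $\dim\mathcal C_Q\ge K-D_Q$ in which $S$ recovers $w$ whenever $\mathbb P(Q\mid w,S)>0$.*

**Lemma 2.** *Suppose that a protocol is private under every permutation of $\Lambda$. For each query $Q$ there is a number $c_Q$ such that, for all $w$ and all $J\subseteq\mathcal K\setminus\{w\}$ with $|J|\le t$,*

$$
\sum_{S:\ J\subseteq S\not\ni w}\big(\mathbb P(Q\mid w,S)-c_Q\big)=0.
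$$

Let $Q$ be a query that can occur. The case $J=\emptyset$ shows that $c_Q>0$ and that $\rho_w(S)=\mathbb P(Q\mid w,S)/(Nc_Q)$ is a probability distribution for every $w$. The other cases show that it is $t$-uniform. Thus $\mathcal C_Q$ is $(M,t)$-correctable, and $D_Q\ge K-\kappa_t$. Averaging over $Q$ proves the converse.

### B. Achievability Scheme

The scheme combines a random permutation, as in [4], with a covering by translates, as in [11]. Let $\mathcal C\subseteq\Sigma^K$ be a code with distributions $\rho_w$ on recovering $M$-sets.

Regard $\Sigma$ as a cyclic group, and embed the message alphabet in $\Sigma^\ell$, where $\ell=\lceil B/\ln|\Sigma|\rceil$. The power $\mathcal C^\ell$ is a subset of $G=(\Sigma^\ell)^K$. It and all its translates have the recovery sets of $\mathcal C$. By a union bound,

$$
L=\big\lfloor (|G|/|\mathcal C|^\ell)\ln|G|\big\rfloor+1
$$

random translates cover $G$ with positive probability. Fix such a cover.

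*Step 1:* The user draws $w'$ uniformly from $\mathcal K$ and $S'$ from $\rho_{w'}$. The query is a permutation $\sigma$ of $\mathcal K$, uniform subject to $\sigma(w)=w'$ and $\sigma(S)=S'$.

*Step 2:* The server forms the word with $X_j$ in position $\sigma(j)$. It returns the index of the first translate containing this word.

*Step 3:* The user recovers position $w'$ from the positions in $S'$ within that translate.

### C. Proof of Decodability and Privacy

Step 3 succeeds because $S'$ recovers $w'$. By Step 1,

$$
\mathbb P(\sigma\mid w,S)=\frac N{K!}\,\rho_{\sigma(w)}(\sigma(S)),\qquad 
\mathbb P(\sigma\mid w)=\frac N{K!}\,\mathbb E_{S'\sim\rho_{\sigma(w)}}\,\mu_w(\sigma^{-1}S').\tag{3}
$$

Now let each $\rho_w$ be $t$-uniform, and fix any permutation of $\Lambda$. If $t<\mathrm{ex}(\Lambda)$, then $\sigma^{-1}S'$ is uniform, as shown above. If $t=\mathrm{ex}(\Lambda)$, then $\mu_w(S)$ depends only on the intersection of $S$ with the $t$ exceptional messages. By inclusion–exclusion, this intersection has the same law for $\sigma^{-1}S'$ as for a uniform set. In both cases the expectation in (3) is $1/N$. So $\mathbb P(\sigma\mid w)=1/K!$ for all $w$.

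### D. Proof of Achievable Rate

Every answer has entropy at most $\ln L=\ell(K-\dim\mathcal C)\ln|\Sigma|+O(\ln\ell)$. Hence $D\le K-\dim\mathcal C+o(1)$ as $n\to\infty$. Taking the supremum over $(M,t)$-correctable codes completes the proof. ∎

## VI. Proof of Theorem 2

The three parts adapt the sampling argument of [9], the doubling argument of [12], and the lifted codes of [13].

For a random set $T\subseteq\mathcal K$, define the polynomial $Y_T(x)=\mathbb E_T\prod_{j\in T}x_j$. If the $x_j$ are i.i.d. with mean $1$, and $T'$ is an independent copy of $T$, then

$$
\mathbb E\,Y_T=1,\qquad \mathbb E\,Y_T^2=\mathbb E\big[(\mathbb E x_1^2)^{|T\cap T'|}\big],\qquad \mathbb P(T\cap T'\ne\emptyset)\le\sum_j\mathbb P(j\in T)^2.\tag{4}
$$

Let $R$ contain each index independently with probability $p\in(0,1)$. Let $\theta_T(p)$ be the probability that $R$ contains some set in the support of $T$.

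**Lemma 3.** *Let $\mathcal C$ be a code, and let $F,\mathcal W\subseteq\mathcal K$ be disjoint. For $w\in\mathcal W$, let $S_w$ be a random set that recovers $w$, and put $T_w=S_w\setminus F$. Then*

$$
K-\dim\mathcal C\ge(1-p)\sum_{w\in\mathcal W}\theta_{T_w}(p).\tag{5}
$$

*Moreover, every random set $T$ of size at most $M$ satisfies*

$$
-\ln\theta_T(p)\le p^{-M}\sum_j\mathbb P(j\in T)^2.\tag{6}
$$

**Part (a).** Put $u=M^2/(K-1)$. We may assume $u<1$. A $1$-uniform set has $\sum_j\mathbb P(j\in S_w)^2=u$. Lemma 3 with $F=\emptyset$ gives $\dim\mathcal C\le K(p+p^{-M}u)$. Take $p=u^{1/(M+1)}$.

**Part (b).** Fix an $(M,M-1)$-correctable code and a set $E_0$ of $M-2$ coordinates. Call $E\supseteq E_0$ *closed* if it contains every coordinate recovered by one of its subsets. Let $E\neq\mathcal K$ be closed, and put $f=|E\setminus E_0|$.

For $w\notin E$, condition $S\sim\rho_w$ on $S\supseteq E_0$. The pair $S\setminus E_0$ then contains each index outside $E_0\cup\{w\}$ with probability $\eta=2/(K-M+1)$. It never lies inside $E$, so with probability $f\eta$ it has exactly one element in $E$. Its other element takes each value with probability at most $\eta$. Hence there are at least $f$ indices $j\notin E\cup\{w\}$ such that $E\cup\{j\}$ recovers $w$.

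By averaging, there is some $j\notin E$ for which $E\cup\{j\}$ recovers at least $f$ further coordinates. Adding $j$ and taking the closure at least doubles $f+1$. Since $f+1\le K-M+3$, the process started from the closure of $E_0$ reaches $\mathcal K$ within $\log_2(K-M+3)$ steps. The set $E_0$ and the added indices determine the codeword, which proves the bound.

For equality with $M=2$, evaluate linear functions on $\mathbb F_2^k\setminus\{0\}$ and use the pairs $\{x,x+w\}$. For $M=3$, evaluate affine functions on $\mathbb F_2^k$ and use the triples $\{x,y,x+y+w\}$. Each point, respectively each pair, avoiding $w$ lies in exactly one of these sets. The dimensions are $k$ and $k+1$.

**Part (c).** The lines through a point of $\mathbb F_{2^s}^3$ partition the other points into sets of size $2^s-1$. So the following code is $(2^s-1,1)$-correctable.

**Lemma 4.** *For $s\ge2$, let $\mathcal L_s$ be the code of binary functions on $\mathbb F_{2^s}^3$ that sum to zero on every line. Its rate is at least $1-(63/64)^{\lfloor s/2\rfloor}$.*

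This completes the proof of Theorem 2. ∎

## VII. Proof of Theorem 3

### A. A Planted Model

Let $\nu$ be the i.i.d. law of the profile, and let $v=\operatorname{Var}\lambda$. Define a second joint law $\mathbb P^*$ as follows. The pair $(\mathbf W,\mathbf S)$ is uniform. Given $(w,S)$, the profile has density $\lambda_w\prod_{j\in S}\lambda_j$ with respect to $\nu$, and the query is drawn independently by the blind protocol. Starred quantities refer to this law.

**Lemma 5.** *Uniformly over $\Lambda\in[a,b]^K$,*

$$
\mathbb P(w\mid\Lambda)=\hat\lambda_w\big(1+O(M^2/K)\big),\qquad \mu_w(S)=M!\prod_{j\in S}\hat\lambda_j\cdot\big(1+O(M^2/K)\big).\tag{7}
$$

*The laws $\mathbb P$ and $\mathbb P^*$ are at total variation distance $O(M/\sqrt K)$. Each of $D/K$, $H(\mathbf W\mid\boldsymbol\Lambda)$ and $H(\mathbf W\mid\mathbf Q,\boldsymbol\Lambda)$ differs by $o(1)$ between them.*

**Lemma 6.** *Let $T$ be any random set, $0<\gamma<1$ and $p_\gamma=(\mathbb E\lambda^\gamma)^{1/(1-\gamma)}$. Then*

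$$
\mathbb E_\nu\, Y_T^{\gamma}\le\theta_T(p_\gamma)^{1-\gamma}.\tag{8}
$$

*Moreover, $p_\gamma\to e^{-d}$ as $\gamma\to1$, and*

$$
-\ln\theta_T(e^{-d})\le\mathbb E_\nu[Y_T\ln Y_T].\tag{9}
$$

Unlike (6), these bounds do not depend on the size of $T$. A different link between planting and containment in a random set is used in [14] to prove the spread lemma.

Below we write $\omega_Q(w)=\mathbb P^*(w\mid Q)$.

### B. Proof of Parts (a) and (c)

By (7), $H(\mathbf W\mid\boldsymbol\Lambda)=\ln K-d+o(1)$. Lemma 5 and the leakage bound give

$$
I^*(\mathbf W;\mathbf Q)+I^*(\mathbf W;\boldsymbol\Lambda\mid\mathbf Q)=\ln K-H^*(\mathbf W\mid\mathbf Q,\boldsymbol\Lambda)\le d+\varepsilon+o(1).\tag{10}
$$

A query may expose some cached messages without exposing the demand, so we set these aside. Let

$$
F_Q=\{j:\ \mathbb P^*(j\in\mathbf S\cup\{\mathbf W\}\mid Q)>K^{-1/2}\}.
$$

Then $|F_Q|\le(M+1)\sqrt K$. Since $I^*(\mathbf W;\mathbf Q)=O(1)$ by (10), Fano's inequality for lists gives

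$$
\mathbb P^*(\mathbf W\in F_{\mathbf Q})\le\frac{I^*(\mathbf W;\mathbf Q)+\ln2}{\ln(\sqrt K/(M+1))}=o(1).
$$

Fix $Q$. Let $\boldsymbol\Lambda'$ be the part of the profile outside $F_Q$, and let $\nu'$ be its i.i.d. law. By data processing,

$$
I^*(\mathbf W;\boldsymbol\Lambda\mid \mathbf Q=Q)\ge\sum_w\omega_Q(w)\,\mathrm{KL}(\mathbb P^*_{\boldsymbol\Lambda'\mid w,Q}\|\nu')-\mathrm{KL}(\mathbb P^*_{\boldsymbol\Lambda'\mid Q}\|\nu').
$$

The density in the last term is $Y_T$, where $T$ has the law of $(\mathbf S\cup\{\mathbf W\})\setminus F_Q$ given $Q$. By (4), that term is at most

$$
\ln\mathbb E_\nu Y_T^2\le(1+v)^{M+1}(M+1)K^{-1/2}=o(1).
$$

This is where we use $M=o(\log K)$.

For $w\notin F_Q$ with $\omega_Q(w)>0$, let $T_{Q,w}$ have the law of $\mathbf S\setminus F_Q$ given $(w,Q)$ under $\mathbb P^*$. Write $Y_{Q,w}$ and $\theta_{Q,w}$ for the associated quantities, and put $k_{Q,w}=\mathbb E_\nu[Y_{Q,w}\ln Y_{Q,w}]$. For $w\in F_Q$, put $k_{Q,w}=0$ and $\theta_{Q,w}=1$.

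When $w\notin F_Q$, the density of $\boldsymbol\Lambda'$ given $(w,Q)$ is $\lambda_wY_{Q,w}$. The two factors are independent under $\nu$, so the relative entropy is $d+k_{Q,w}$. Substituting in (10) gives

$$
I^*(\mathbf W;\mathbf Q)+\mathbb E^*k_{\mathbf Q,\mathbf W}\le\varepsilon+o(1).\tag{11}
$$

Suppose that constants $p$ and $A\ge1$ satisfy $-\ln\theta_{Q,w}(p)\le Ak_{Q,w}$ for all $Q,w$. Then (11) gives

$$
\mathbb E^*\ln\frac{K\omega_{\mathbf Q}(\mathbf W)}{\theta_{\mathbf Q,\mathbf W}(p)}\le A\varepsilon+o(1).
$$

By Jensen's inequality,

$$
\frac1K\,\mathbb E^*\sum_{w:\ \omega_{\mathbf Q}(w)>0}\theta_{\mathbf Q,w}(p)=\mathbb E^*\frac{\theta_{\mathbf Q,\mathbf W}(p)}{K\omega_{\mathbf Q}(\mathbf W)}\ge e^{-A\varepsilon}-o(1).
$$

The indices in $F_Q$ contribute $o(1)$ to the left side. Applying (5) to the codes of Lemma 1, and then Lemma 5, we obtain

$$
D\ge(1-p)e^{-A\varepsilon}K-o(K).\tag{12}
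$$

By (9) we may take $p=e^{-d}$ and $A=1$. This proves (a).

For (c), put $x_j=\mathbb P(j\in T_{Q,w})$. Under the density $Y_{Q,w}$, coordinate $j$ has density $1+x_j(\lambda_j-1)$. Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. So Pinsker's inequality gives

$$
k_{Q,w}\ge\tfrac12(\mathbb E|\lambda-1|)^2\sum_jx_j^2.
$$

By (6), we may take any $p$ together with $A=4p^{-M}/(\mathbb E|\lambda-1|)^2\ge1$. Then (12) gives $1-D/K\le p+A\varepsilon+o(1)$. Take $p=\varepsilon^{1/(M+1)}$.

### C. Proof of Part (b)

With very small leakage, the query must hide the profile as well as the demand.

**Lemma 7.** *If the leakage is $o(1/K)$, then the law of $((\mathbf W,\boldsymbol\Lambda),\mathbf Q)$ is within $o(1)$, in total variation, of the product of its two marginals.*

Use the notation above with $F_Q=\emptyset$. Let $\mathbb P^0$ be the law under which $Q$, $w$ and $\Lambda$ are independent, with $Q\sim\mathbb P^*$, $w$ uniform and $\Lambda\sim\nu$. Put $U=K\omega_Q(w)Y_{Q,w}(\Lambda)$. When $\omega_Q(w)=0$, set $U=\theta_{Q,w}=0$.

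Relative to $\mathbb P^0$, the law of $(\mathbf W,\boldsymbol\Lambda,\mathbf Q)$ under $\mathbb P^*$ has density $\lambda_wU$. By Lemma 5, the product law in Lemma 7 is within $o(1)$ of the law with density $\lambda_w$. Since $U$ does not depend on $\lambda_w$, Lemmas 5 and 7 give $\mathbb E^0|U-1|=o(1)$.

Fix $\gamma\in(0,1)$. Using $U^\gamma\ge1-|U-1|$, then (8), and then Hölder's inequality,

$$
1-o(1)\le\mathbb E^0U^\gamma\le\mathbb E^0\big[(K\omega_Q(w))^\gamma\,\theta_{Q,w}(p_\gamma)^{1-\gamma}\big]\le\big(\mathbb E^0\theta_{Q,w}(p_\gamma)\big)^{1-\gamma}.
$$

Lemmas 1, 3 and 5 now give $D\ge(1-p_\gamma)K-o(K)$. Letting $\gamma\to1$ proves (b). ∎

## VIII. Proof of Theorem 4

### A. The Informed Scheme

Put $m=\lfloor aM/(2b)\rfloor$. The user keeps each $j\in S$ independently with probability $a/\lambda_j$. If at least $m$ indices are kept, the user picks a uniform $m$-subset $V$ of them. Let $\zeta(w,V)$ be the probability of picking $V$ given the demand $w$. We claim that

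$$
\zeta(w,V)\ge\frac{1-e^{-aM/(8b)}-O(M^2/K)}{\binom{K-1}m}\qquad\text{for every $m$-set }V\not\ni w.\tag{13}
$$

By (7), it suffices to run the procedure on $M$ independent draws from $(\hat\lambda_j)$, counting only outcomes in which the draws are distinct and avoid $w$. Each draw is kept with probability at least $a/b$. By the Chernoff bound, at least $m$ are kept with probability at least $1-e^{-aM/(8b)}$.

A kept draw is uniform on $\mathcal K$. So, given which draws are kept and picked, the picked ones form $V$ with probability $m!/K^m$, independently of the others. Finally, the probability that the other draws contain a repetition or meet $V\cup\{w\}$ is $O(M^2/K)$. This proves (13).

We remove the remaining bias by randomized selection, as RCS does [7]. The user accepts $V$ with probability $(\min\zeta)/\zeta(w,V)$. The overall acceptance probability is then the same for all $w$, and an accepted $V$ is uniform given $w$.

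On acceptance, the user runs Partition-and-Code [3] with side information $V$. In every other case, the user downloads everything. The query is independent of the demand, and

$$
D\le\lceil K/(m+1)\rceil+Ke^{-aM/(8b)}+O(M^2)=O(K/M).
$$

### B. The Blind Scheme

**Lemma 8.** *There is an absolute constant $c_0>0$ such that, for every $\varepsilon>0$, some binary linear code of rate at least $c_0/\mathbb E\lambda^2$ has the following property. Each coordinate has a random recovery set $T$ with $\mathbb E(1+v)^{|T\cap T'|}\le1+\varepsilon/2$.*

Let $M_0$ be the length of this code. Take $\lfloor K/M_0\rfloor$ disjoint copies. Fix the remaining coordinates to zero, with $T=\emptyset$. For $M\ge M_0$, extend each recovery set $T$ of $w$ to an $M$-set $S=T\cup E$, where $E$ is chosen uniformly outside $T\cup\{w\}$. Apply the scheme of Section V-B. For large $n$ and $K$, its download is at most $(1-c/\mathbb E\lambda^2)K$ with $c=c_0/2$.

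For two independent copies, $|S\cap S'|\le|T\cap T'|+|E\cap S'|+|T\cap E'|$. Given $T$, any fixed set $J$ with $|J|\le M$ satisfies

$$
\mathbb E(1+v)^{|E\cap J|}=\sum_{I\subseteq J}v^{|I|}\,\mathbb P(I\subseteq E)\le\Big(1+\frac{vM}{K-1-M}\Big)^M=1+o(1).
$$

Averaging over $E$ and then over $E'$ gives $\mathbb E(1+v)^{|S\cap S'|}\le1+\varepsilon/2+o(1)$.

Under $\mathbb P^*$, equation (3) shows that the query $\sigma$ is independent of $\mathbf W$. It also shows that $\sigma(\mathbf S)\sim\rho_{\sigma(w)}$ given $(w,\sigma)$. So, given $(w,\sigma)$, the profile has density $\lambda_wY_{\mathbf S}$, and (4) gives $\mathbb E_\nu Y_{\mathbf S}^2\le1+\varepsilon/2+o(1)$. Comparing with the law of density $\lambda_w$, which does not depend on $\sigma$,

$$
I^*(\mathbf W;\mathbf Q\mid\boldsymbol\Lambda)\le I^*(\mathbf W,\boldsymbol\Lambda;\mathbf Q)=I^*(\boldsymbol\Lambda;\mathbf Q\mid\mathbf W)\le\max_{w,\sigma}\ln\mathbb E_\nu Y_{\mathbf S}^2\le\varepsilon/2+o(1).
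$$

By Lemma 5, the true leakage is at most $\varepsilon$ for large $K$. ∎

## Appendix

### A. Proof of Lemma 1

Let $\mathcal C_Q$ be the set of datasets that produce a most likely value of $A_Q$. This value has probability at least $e^{-H(A_Q)}$, so $|\mathcal C_Q|\ge e^{(K-D_Q)B}$. The answer is constant on $\mathcal C_Q$, so decodability gives the stated recovery sets.

### B. Proof of Lemma 2

Sort the profile so that $\lambda_1\ge\dots\ge\lambda_K$, and let $\mu_i$ refer to the sorted profile. Suppose that message $j$ has rank $\pi(j)$. Privacy says that

$$
g(\pi)=\sum_{S\not\ni w}\mathbb P(Q\mid w,S)\,\mu_{\pi(w)}(\pi S)
$$

does not depend on $w$. Let $c_Q$ be the average of $g$ over all permutations, and put $f_w(S)=\mathbb P(Q\mid w,S)-c_Q$. Then

$$
g(\pi)-c_Q=\sum_{S\not\ni w}f_w(S)\,\mu_{\pi(w)}(\pi S)\qquad\text{for all }w,\pi.\tag{14}
$$

Write $\langle f_w,h\rangle=\sum_{S\not\ni w}f_w(S)h(S)$. For a list $\mathcal P$ of disjoint pairs $(u_l,u_l')$ of messages, let

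$$
\chi_{\mathcal P}(S)=\prod_l\big(\mathbf 1\{u_l\in S\}-\mathbf 1\{u_l'\in S\}\big).
$$

Such products are standard in design theory [15].

*Step 1: $\langle f_w,\chi_{\mathcal P}\rangle=0$ for every list of $r\le t$ pairs avoiding $w$.*

For $r=0$, average (14) over $\pi$. The left side becomes $0$, and each $\mu_{\pi(w)}(\pi S)$ becomes $1/N$.

Let $1\le r\le t$, and assume the claim for $r-1$. Fix a list $\mathcal P$ of $r-1$ pairs and a message $j$ outside it. For $0\le l\le r-1$, define the ranks $a_l=l+1$ and $b_l=K-r+1+l$. These are all distinct because $2r<K$. Also $\lambda_{a_l}>\lambda_{b_l}$, since otherwise $K-r+1$ popularities would be equal, contradicting $r\le\mathrm{ex}(\Lambda)$.

Choose $\pi$ at random as follows. Set $\pi(j)=1$. For $1\le l\le r-1$, draw an independent uniform sign $\xi_l$. Send $(u_l,u_l')$ to $(a_l,b_l)$ if $\xi_l=1$, and to $(b_l,a_l)$ otherwise. Assign the remaining ranks uniformly. Put $\xi=\prod_l\xi_l$. For $w$ outside $\mathcal P$, let

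$$
h_w(S)=\mathbb E\big[\xi\,\mu_{\pi(w)}(\pi S)\big].
$$

By (14), $\langle f_w,h_w\rangle=\mathbb E[\xi(g(\pi)-c_Q)]$, which is the same for all such $w$.

If $S$ contains both or neither member of some pair, flipping that sign shows that $h_w(S)=0$. Otherwise, let $S^\circ$ be the part of $S$ outside the pairs. Then

$$
h_w(S)=\chi_{\mathcal P}(S)\,\mathbb E\,\Delta_{\pi(w)}(\pi S^\circ),\qquad \Delta_i(U)=2^{1-r}\sum_E(-1)^{|E\cap\{b_1,\dots,b_{r-1}\}|}\mu_i(E\cup U),
$$

where $E$ ranges over the sets formed by choosing one of $a_l,b_l$ for each $1\le l\le r-1$. The last expectation depends on $S$ only through whether $j\in S$. So $h_j$ is a multiple of $\chi_{\mathcal P}$, while for $w\ne j$ there are constants $\alpha,\beta$ with

$$
h_w(S)=\chi_{\mathcal P}(S)\big(\alpha+\beta\,\mathbf 1\{j\in S\}\big).
$$

The induction hypothesis gives $\langle f_j,h_j\rangle=0$, and hence $\langle f_w,h_w\rangle=0$. Using the hypothesis again, we get $\beta\,\langle f_w,\chi_{\mathcal P}\mathbf 1\{j\in S\}\rangle=0$.

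We now show that $\beta>0$. We have

$$
\beta=\mathbb E\big[\Delta_i(U\cup\{1\})-\Delta_i(U\cup\{k\})\big].
$$

Here $i$, $k$ and an $(M-r)$-set $U$ are chosen uniformly and disjointly from the $K-2r+1$ ranks not assigned to $j$ or $\mathcal P$. This is possible because $r\le\min\{M,K-1-M\}$. By (1), the quantity in brackets is a positive multiple of the integral of $\partial_1\cdots\partial_r\Phi$ over the box

$$
[\hat\lambda_k,\hat\lambda_1]\times\prod_{l=1}^{r-1}[\hat\lambda_{b_l},\hat\lambda_{a_l}],
$$

with the other variables fixed at $\hat\lambda_U$. By (2), it is nonnegative, and it is positive when $k=b_0$. Thus $\beta>0$.

It follows that $\langle f_w,\chi_{\mathcal P}\mathbf 1\{j\in S\}\rangle=0$ for all distinct $j,w$ outside $\mathcal P$. Subtracting this identity for two values of $j$ proves the claim for $r$.

*Step 2: $\langle f_w,\chi_{\mathcal P}\mathbf 1\{I\subseteq S\}\rangle=0$ whenever $\mathcal P$, $I$ and $\{w\}$ are disjoint, $\mathcal P$ has $s$ pairs, and $s+|I|\le t$.*

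We use induction on $k=|I|$. Step 1 is the case $k=0$. Exchanging one element of $I$ changes the function by one of the same form with $s+1$ pairs and a set of size $k-1$. So the inner product has the same value for all admissible $k$-sets $I$. The sum of the functions over these sets is $\binom{M-s}k\chi_{\mathcal P}$, so by Step 1 the common value is zero.

The case $s=0$ is the lemma.

### C. Proof of Lemma 3

Delete every $w\in\mathcal W\setminus R$ for which $R$ contains a set in the support of $T_w$. The deleted symbols are determined by those in $R\cup F$, none of which is deleted. So at most $K-\dim\mathcal C$ coordinates are deleted. Since $w\notin T_w$, each $w$ is deleted with probability $(1-p)\theta_{T_w}(p)$. This proves (5).

For (6), put $x_j=\mathbf 1\{j\in R\}/p$. By the Cauchy–Schwarz inequality, $\theta_T(p)=\mathbb P(Y_T>0)\ge1/\mathbb E Y_T^2$. By (4), $\mathbb E Y_T^2\le1+p^{-M}\sum_j\mathbb P(j\in T)^2$.

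### D. Proof of Lemma 4

We follow [13]. The constraints have binary coefficients, so we may compute the dimension over $\mathbb F=\mathbb F_{2^s}$. The monomials with exponents $0\le e_1,e_2,e_3<2^s$ are linearly independent functions on $\mathbb F^3$.

Call a monomial good if, for some $0\le k<\lfloor s/2\rfloor$, binary digits $2k$ and $2k+1$ vanish in all three exponents. The fraction of good monomials is $1-(63/64)^{\lfloor s/2\rfloor}$. It suffices to show that they satisfy the constraints.

On a line with parameter $z$, a monomial is a combination of powers $z^{f_1+f_2+f_3}$, where each binary digit of $f_i$ is at most that of $e_i$. The sum of $z^f$ over $\mathbb F$ vanishes unless $f$ is a positive multiple of $2^s-1$.

Multiplication by $2$ modulo $2^s-1$ rotates the digits. For a good monomial, rotate the two zero digits to the top. The rotated $f_i$ then have sum at most $3(2^{s-2}-1)<2^s-1$. So $2^s-1$ divides $f_1+f_2+f_3$ only if all $f_i$ are zero, and the sum over the line vanishes.

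### E. Proof of Lemma 5

Every $\hat\lambda_j$ is $O(1/K)$. So $M+1$ independent draws are distinct with probability $1-O(M^2/K)$, even when one of them is prescribed. Each factor $(1-x_1-\dots-x_k)^{-1}$ in the model is $1+O(M/K)$. Consequently, for both FIFO and LRU,

$$
\mathbb P(w,S\mid\Lambda)=M!\,\hat\lambda_w\prod_{j\in S}\hat\lambda_j\cdot\big(1+O(M^2/K)\big),
$$

and (7) follows.

With $\bar\lambda=\frac1K\sum_j\lambda_j$, this also gives $d\mathbb P^*/d\mathbb P=\bar\lambda^{M+1}(1+O(M^2/K))$. Jensen's inequality and Hoeffding's lemma give

$$
1\le\mathbb E\bar\lambda^k\le\mathbb E e^{k(\bar\lambda-1)}\le e^{O(k^2/K)}
$$

for integers $k\ge1$. Hence $\mathbb E(\bar\lambda^{M+1}-1)^2=O(M^2/K)$, and the total variation distance is $\tau=O(M/\sqrt K)=O(K^{-1/6})$.

The claim about $D$ holds because $0\le D_Q\le K$. For the entropies, we use the following result of [16]: a change of $\tau\le1/2$ in total variation changes the conditional entropy of a $K$-valued variable by $O(\tau\ln(K/\tau))$, whatever the size of the conditioning alphabet. It extends to real conditioning variables by quantization.

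### F. Proof of Lemma 6

Put $p=p_\gamma$ and $\delta=1-\gamma$. Let $\beta$ equal $1/p$ with probability $p$, and $0$ otherwise. We first show that

$$
\mathbb E(y+z\lambda)^\gamma\le\mathbb E(y+z\beta)^\gamma\qquad\text{for all }y,z\ge0.\tag{15}
$$

We may assume $z>0$. For $x>0$,

$$
(y+zx)^\gamma-y^\gamma=x\,\psi(x^{-\delta}),\qquad \psi(u)=\gamma z\int_0^1\big(y+szu^{-1/\delta}\big)^{-\delta}\,ds.
$$

The derivative of the integrand in $u$ is $sz(yu^{1/\delta}+sz)^{-1-\delta}$, which is nonincreasing. So $\psi$ is concave. Weighting by $\lambda$ gives a probability law, and Jensen's inequality under that law yields

$$
\mathbb E[\lambda\,\psi(\lambda^{-\delta})]\le\psi(\mathbb E\lambda^\gamma)=\psi(p^\delta)=\mathbb E(y+z\beta)^\gamma-y^\gamma.
$$

This is (15).

The polynomial $Y_T$ is affine in each variable, with nonnegative coefficients. By (15), replacing the $\lambda_j$ one at a time by independent copies $\beta_j$ of $\beta$ never decreases $\mathbb E Y_T^\gamma$. After all replacements, $\mathbb E Y_T=1$ and $\mathbb P(Y_T>0)=\theta_T(p)$. Hölder's inequality gives (8).

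Jensen's inequality under the density $Y_T$ gives $\mathbb E_\nu Y_T^\gamma\ge\exp(-\delta\,\mathbb E_\nu[Y_T\ln Y_T])$. So (8) implies $-\ln\theta_T(p_\gamma)\le\mathbb E_\nu[Y_T\ln Y_T]$. The function $\ln\mathbb E\lambda^\gamma$ has value $0$ and derivative $d$ at $\gamma=1$, so $p_\gamma\to e^{-d}$. Since $\theta_T$ is a polynomial, (9) follows.

### G. Proof of Lemma 7

Let $\varepsilon$ be the leakage. Let $P_\Lambda$ and $P_{j,\Lambda}$ be the laws of $\mathbf Q$ given $\Lambda$ and given $(\mathbf W=j,\Lambda)$. Write $h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. Then $h^2\le\mathrm{KL}$, and total variation distance is at most $h$. By (7), $\mathbb P(j\mid\Lambda)=\Omega(1/K)$, so

$$
\sum_j\mathbb E\,h^2(P_{j,\boldsymbol\Lambda},P_{\boldsymbol\Lambda})=O(K\varepsilon)=o(1).
$$

Let $\Lambda^{(j)}$ be $\Lambda$ with $\lambda_j$ replaced by $1$. When the demand is $j$, message $j$ is not in the cache, so $\lambda_j$ enters $\mu_j$ only through $\sum_i\lambda_i$. The factor $(\sum_i\lambda_i)^{-M}$ in $\Phi$ cancels on normalization. Each term of $\Phi$ has at most $M$ other factors that are affected, and each changes by a factor $1+O(M/K^2)$. So $\mu_j$ changes by a factor $1+O(M^2/K^2)$. By data processing,

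$$
h^2(P_{j,\Lambda},P_{j,\Lambda^{(j)}})=O(M^4/K^4).
$$

The Efron–Stein inequality states that, for a function $f$ of independent variables, $\operatorname{Var}f\le\sum_j\mathbb E(f-f_j)^2$ whenever $f_j$ does not depend on the $j$th variable. Apply it to $f=\sqrt{P_\Lambda(Q)}$ with $f_j=\sqrt{P_{j,\Lambda^{(j)}}(Q)}$, and sum over $Q$. For an independent copy $\tilde{\boldsymbol\Lambda}$ of the profile, we get

$$
\tfrac12\,\mathbb E\,h^2(P_{\boldsymbol\Lambda},P_{\tilde{\boldsymbol\Lambda}})\le\sum_j\mathbb E\,h^2(P_{\boldsymbol\Lambda},P_{j,\boldsymbol\Lambda^{(j)}})=O(K\varepsilon+M^4/K^3)=o(1).
$$

By convexity, $P_{\boldsymbol\Lambda}$ is within $o(1)$ of the law of $\mathbf Q$ in expected total variation. By Pinsker's inequality, $P_{\mathbf W,\boldsymbol\Lambda}$ is within $o(1)$ of $P_{\boldsymbol\Lambda}$ in the same sense. The triangle inequality completes the proof.

### H. Proof of Lemma 8

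For a random recovery set $T$, let $\Gamma(x)=\mathbb E x^{|T\cap T'|}$. In all the codes below, this function is the same for every coordinate.

Consider the tensor product of two binary linear codes with functions $\Gamma_1$ and $\Gamma_2$. To recover $(w_1,w_2)$, draw a recovery set $T_2$ of $w_2$. For each $j\in T_2$, recover $(w_1,j)$ from $T_1^{(j)}\times\{j\}$, where the $T_1^{(j)}$ are independent recovery sets of $w_1$. The union of these sets has function $\Gamma_2\circ\Gamma_1$, and the rates multiply.

Start with the repetition code of length $r+1$, where $r=\lceil4v\rceil$. Recover each coordinate from a uniformly chosen other coordinate. The rate is at least $1/(4\mathbb E\lambda^2)$, and $\Gamma(1+v)=1+v/r\le1+2^{-2}$.

In $\mathcal L_s$, use a uniformly random line through the coordinate. For $s\ge2$ and $0\le u\le2^{-s}$,

$$
\Gamma(1+u)-1=\frac{(1+u)^{2^s-1}-1}{4^s+2^s+1}\le\frac2{4^s}\le2^{-(s+1)}.
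$$

Tensor successively with $\mathcal L_2,\mathcal L_3,\dots,\mathcal L_s$. The resulting code has $\Gamma(1+v)\le1+2^{-(s+1)}$, which is at most $1+\varepsilon/2$ for large $s$. By Lemma 4, its rate is at least $c_0/\mathbb E\lambda^2$, where

$$
c_0=\frac14\prod_{s\ge2}\Big(1-(63/64)^{\lfloor s/2\rfloor}\Big)>0.
$$
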